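# Almost Sure Convergence of Affine Scaling with Long Random Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each iteration, the affine scaling algorithm of Vanderbei, Meketon, and Freedman moves a fraction $\alpha$ of the way to the boundary. They proved convergence for every fixed $\alpha<1$ under primal and dual nondegeneracy. We remove both assumptions, without shortening the steps, by drawing the fractions independently at random. Let them be uniform on $(a,1)$, with $a$ as close to 1 as desired. Then, for every linear program with an optimal solution and every strictly positive feasible starting point, the iterates converge almost surely to an optimal solution, and a subsequence of the dual estimates converges to a dual optimal solution. The primal statement holds for every distribution on $(0,1)$ whose support reaches 1 and for which $\log(1-\alpha)$ is integrable.

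**Key Words.** Linear programming, Affine scaling, Degeneracy, Random step sizes, Newton's method.

## 1. Introduction

This paper extends the convergence theorem of Vanderbei, Meketon, and Freedman [15] to degenerate linear programs. The search direction is unchanged, and every step may cover more than any prescribed fraction $a<1$ of the distance to the boundary. The only change is that the fraction is random and is occasionally very close to 1.

For independent, identically distributed fractions of this kind with a finite logarithmic moment, we prove that the iterates converge almost surely to a relative interior point of the optimal face. If the support of the distribution contains an interval $(a,1)$, the stopping rule of [15] is also met almost surely. Finally, we construct one deterministic sequence of fractions, tending to 1, that gives convergence on all solvable problems with rational data and a rational interior starting point. We give no bound on the number of iterations.

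The method goes back to Dikin [2]; see [14]. Gonzaga [4] showed that primal nondegeneracy alone suffices for long steps. For degenerate problems the closest result is that of Tsuchiya and Muramatsu [13], who proved primal and dual convergence for $\alpha\le 2/3$. Saigal [9] extended optimality of the primal limit to $\alpha$ up to $2q/(3q-1)$, where $q$ is the number of its vanishing components. Above $2/3$ the dual estimates need not converge [5]. Mascarenhas [6] gave an example with a nonoptimal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [10] showed that this can happen for every fixed $\alpha$ above about $0.911$. Our theorem therefore covers steps taken entirely from a range in which every constant step size can fail.

## 2. Random Step Sizes

Consider the problem

$$\text{minimize } c\cdot x \quad\text{over}\quad \Omega=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}.$$

For $x>0$ let $D_x=\operatorname{diag}(x)$, and put

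$$w(x)=(AD_x^2A^T)^{-1}AD_x^2c,\qquad r(x)=c-A^Tw(x),\qquad \gamma(x)=\max_i x_ir_i(x).$$

Given step sizes $\alpha_k\in(0,1)$, the algorithm is

$$x^{k+1}=x^k-\frac{\alpha_k}{\gamma(x^k)}\,D_{x^k}^2\,r(x^k).\tag{1}$$

ASSUMPTIONS

(A1) *$A$ has full row rank, and $x^0\in\Omega$ is strictly positive.*

(A2) *The objective function is bounded below and is not constant on $\Omega$.*

(A3) *The $\alpha_k$ are independent and identically distributed in $(0,1)$, and $\Pr(\alpha_0>a)>0$ for every $a<1$.*

(A4) $\mathbb E\log\bigl(1/(1-\alpha_0)\bigr)<\infty$.

A constant objective is excluded only because every feasible point is then optimal. Under (A1) and (A2) we have $\gamma(x^k)>0$, the iterates stay feasible and positive, and $c\cdot x^k$ decreases strictly [15, Proposition 1]. Let $S$ be the set of points of $(0,1)$ in the support of $\alpha_0$. By (A3), $\sup S=1$.

THEOREM. *Under* (A1)–(A4), *the following hold with probability one.*

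(a) *The sequence $x^k$ converges to a point in the relative interior of the optimal face.*

(b) *If $S$ contains an interval $(a,1)$, then a subsequence of $r(x^k)$ converges to the slack vector of the analytic center of the dual optimal face.*

Both parts apply to the uniform distribution on $(a,1)$. They also apply if one uses a fixed $\alpha$ with probability $1-p$ and a uniform draw from $(\alpha,1)$ with probability $p$, however small $p>0$ is.

The plan of the proof is as follows. Divide the components of $x^k$ that tend to zero by the remaining decrease in the objective. In the limit, the resulting vectors take Newton steps for the logarithmic barrier of a polyhedron $P$, and part (a) follows once $P$ is known to be bounded. This connection with Newton's method is known [10], [12]. With random step sizes, the limit points form a bounded set that is invariant under *every* step size in $S$. The main work, in Sections 3–5, is to show that an unbounded polyhedron contains no such set. Those sections are deterministic and use only $S\subset(0,1)$ and $\sup S=1$.

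## 3. Newton Steps

Products and quotients of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. Let $E\subset\mathbb R^q$ be an affine subspace with $0\notin E$. Put $V=E-E$, and suppose that

$$P=\{z\in E: z>0\}$$

is nonempty. For $z\in P$, let $\nu(z)$ be the minimizer of $\|\mathbf 1-h/z\|$ over $h\in V$. This is the Newton step for $-\sum_i\log z_i$ on $P$. Put

$$\rho(z)=\nu(z)/z,\qquad \mu(z)=\max_i\,(-\rho_i(z)).$$

The normal equations are

$$\sum_i(1-\rho_i(z))\,h_i/z_i=0\qquad\text{for all } h\in V.\tag{2}$$

Taking $h=\nu(z)$ gives $\sum_i(1-\rho_i)=\sum_i(1-\rho_i)^2$, which is positive because $z\notin V$. Hence $1+\mu(z)>0$.

Suppose that $p\in\mathbb R^q$ satisfies

$$p\cdot h>0\qquad\text{for all nonzero } h\in V \text{ with } h\ge0.\tag{3}$$

Then $p\cdot x-\sum_i\log x_i$ has a unique minimizer $\varphi(p)$ on $P$. It is characterized by $\mathbf 1/x-p\perp V$, and it depends smoothly on $p$. If $P$ is bounded, then $\varphi(0)$ is the only zero of $\nu$, and we call it the *center* of $P$. Conversely, if $\nu$ has a zero, then by (2) no nonzero $h\in V$ is nonnegative, so $P$ is bounded.

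Differentiating the characterization of $\varphi$ shows that, for $z\in P$,

$$x(\tau)=\varphi(e^{-\tau}\mathbf 1/z),\ \ \tau\ge0,\qquad\text{solves}\qquad \dot x=\nu(x),\quad x(0)=z.\tag{4}$$

Such descriptions of continuous trajectories are standard; compare [1].

A *face* of $P$ is a nonempty set $G=\{z\in E: z_Z=0,\ z_i>0\text{ for } i\notin Z\}$, and we write $Z=Z(G)$. Thus faces are relatively open. A face is *proper* if $Z\neq\emptyset$, and is a *facet* if its dimension is $\dim P-1$. After the coordinates in $Z$ are deleted, $G$ is a set of the same type as $P$, with direction space $V_G=\{h\in V:h_Z=0\}$. We mark the corresponding objects with a subscript $G$ and extend vectors by zeros.

The next proposition is a version of the boundary continuity studied by Megiddo and Shub [7].

PROPOSITION 1. *Let $z^k\in P$ converge to a point $y$ of a proper face $G$. Then $\nu(z^k)\to\nu_G(y)$, $\mu(z^k)\to\mu_G(y)$, and $\rho_i(z^k)\to1$ for $i\in Z(G)$.*

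PROOF. Let $Z=Z(G)$, and let $m$ be the minimum of $\sum_{i\notin Z}(1-h_i/y_i)^2$ over $h\in V_G$. The trial vector $z^k-y+\nu_G(y)$ shows that

$$\limsup_k\|\mathbf 1-\rho(z^k)\|^2\le m.$$

So $\nu(z^k)$ is bounded, and each of its limit points $h$ lies in $V_G$. Along the corresponding subsequence, the terms with $i\notin Z$ contribute at least $m$ in the limit, with equality only if $h=\nu_G(y)$. Hence $h=\nu_G(y)$, and the terms with $i\in Z$ tend to zero. Finally, $\mu(z^k)\to\max(\mu_G(y),-1)=\mu_G(y)$. □

For $\alpha\in(0,1)$ with $\alpha<1+\mu(z)$, define

$$T_\alpha(z)=z+\frac{\alpha}{1+\mu(z)-\alpha}\,\nu(z).\tag{5}$$

For $\lambda>0$, the point $z+\lambda\nu(z)$ lies in $P$ exactly when $\lambda\mu(z)<1$. It follows that $T_\alpha(z)\in P$. Conversely, if $\lambda>0$ and $z+\lambda\nu(z)\in P$, then

$$z+\lambda\nu(z)=T_\alpha(z)\qquad\text{with}\qquad\alpha=\frac{\lambda(1+\mu(z))}{1+\lambda}\in(0,1).\tag{6}$$

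When $\mu(z)>0$, the Newton ray leaves $P$ at the *exit point*

$$\pi(z)=z+\nu(z)/\mu(z).$$

We call $\Lambda\subset P$ a *trap* if it is nonempty, bounded, and closed relative to $P$, if $\mu\ge0$ on $\Lambda$, and if $T_\alpha(\Lambda)\subset\Lambda$ for every $\alpha\in S$. A bar denotes closure in $E$.

PROPOSITION 2. *Let $\Lambda$ be a trap.*

(a) *If $z\in\Lambda$ and $\nu(z)\ne0$, then $\mu(z)>0$ and $\pi(z)\in\bar\Lambda$.*

(b) *If $\bar\Lambda$ meets a proper face $G$, then $\bar\Lambda\cap G$ is a trap in $G$.*

PROOF. Let $\alpha\to1$ in $S$. If $\mu(z)=0$, the points $T_\alpha(z)$ are unbounded, which is impossible. So $\mu(z)>0$ and $T_\alpha(z)\to\pi(z)$. This proves (a). For (b), use Proposition 1 to pass to the limit in $\mu\ge0$ and in (5). □

We call a trap *tame* if every proper face that meets its closure is bounded. An induction in Section 5 will show that all traps are tame.

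## 4. Invariant Varieties

A trap need not contain points in general position. If $P$ has a symmetry, for example, no choice of step sizes leaves the subspace fixed by that symmetry. In this section we show that the Zariski closure of an orbit in a tame trap is an affine subspace. We can then restrict attention to that subspace.

We use the following facts about an irreducible complex variety of dimension $d$; see [8]. A proper algebraic subset has smaller dimension and is nowhere dense in the ordinary topology. If a polynomial does not vanish identically on the variety, then every component of its zero set in the variety has dimension $d-1$.

Let $E_{\mathbb C}$ and $V_{\mathbb C}$ be the complexifications of $E$ and $V$. Let $U$ be the Zariski open set of those $z\in E_{\mathbb C}$ that have no zero coordinate and for which (2) determines $\nu(z)\in V_{\mathbb C}$ uniquely. Then $P\subset U$, and $\nu$ is a rational map that is regular on $U$.

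An irreducible algebraic set $Y\subset E_{\mathbb C}$ is *invariant* if

$$z+\lambda\nu(z)\in Y\qquad\text{for all } z\in Y\cap U,\ \lambda\in\mathbb C.$$

A point $y$ is an *apex* of $Y$ if $y+t(Y-y)\subset Y$ for all $t\in\mathbb C$.

PROPOSITION 3. *Let $Y$ be invariant, and let $G$ be a bounded proper face with center $y$. If $Y$ contains a segment joining a point $z\in P$ to a point $s\in G$, then $y$ is an apex of $Y$.*

PROOF. In this proof $i$ ranges over $Z=Z(G)$ and $j$ over its complement. Since $y$ is the center of $G$,

$$\sum_j h_j/y_j=0\qquad\text{for all }h\in V_G.\tag{7}$$

Define the projection $\Pi:V\to V_G$ by requiring $\sum_j(v-\Pi v)_jh_j/y_j^2=0$ for all $h\in V_G$, and let $V'$ be its kernel. Then $V=V_G\oplus V'$, and $h\mapsto h_Z$ is injective on $V'$. Put $v^0=(I-\Pi)(z-y)$, so that $v^0_Z=z_Z>0$.

*Step 1: $Y$ approaches $y$ in the direction $v^0$.* The trajectory (4) from a point of $Y\cap P$ stays in $Y$, because it is a limit of Euler polygons that lie in $Y$. Fix $\varepsilon>0$. Start the trajectory at $s+t(z-s)$, stop it when $e^{-\tau}=t/\varepsilon$, and let $t\downarrow0$. The argument of $\varphi$ tends to the vector $p$ with $p_i=1/(\varepsilon z_i)$ and $p_j=0$. This vector satisfies (3) because $G$ is bounded. Hence $\varphi(p)\in Y$.

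By (7), a point $y+\varepsilon v\in P$ equals $\varphi(p)$ exactly when

$$\sum_i h_i\Bigl(\frac1{v_i}-\frac1{z_i}\Bigr)+\varepsilon\sum_j\frac{h_j}{y_j+\varepsilon v_j}=0\quad(h\in V'),\qquad
\sum_j\frac{h_jv_j}{y_j(y_j+\varepsilon v_j)}=0\quad(h\in V_G).$$

At $\varepsilon=0$ these equations are solved by $v^0$. Their Jacobian in $v$ is nonsingular there: the second group puts any null vector in $V'$, and the first group then makes it zero. The implicit function theorem gives $v(\varepsilon)\to v^0$ with $y+\varepsilon v(\varepsilon)\in Y$ for small $\varepsilon>0$.

*Step 2: the Newton step near $y$.* Take complex $(\varepsilon,v)$ near $(0,v^0)$ with $\varepsilon\neq0$, and put $x=y+\varepsilon v$. We seek $\nu(x)$ in the form $\varepsilon(v+\xi+\varepsilon\zeta)$, with $\xi$ and $\zeta$ in the complexifications of $V_G$ and $V'$. Using (7), equations (2) become

$$\sum_i\frac{\zeta_ih_i}{v_i^2}+\sum_j\frac{(\varepsilon\xi_j+\varepsilon^2\zeta_j-y_j)h_j}{x_j^2}=0\qquad(h\in V'),$$

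$$\sum_j\frac{(\xi_j+\varepsilon\zeta_j+2v_j+\varepsilon v_j^2/y_j)h_j}{x_j^2}=0\qquad(h\in V_G).$$

This is a linear system for $(\xi,\zeta)$ whose coefficients are holomorphic near $(0,v^0)$. At $(0,v^0)$ it is block diagonal with positive definite blocks. At $\varepsilon=0$ it gives $\xi=-2\Pi v$. Hence $x\in U$, and $\nu(y+\varepsilon v)/\varepsilon$ extends continuously to $\varepsilon=0$ with value $(I-2\Pi)v$.

*Step 3: a dimension count.* Let $d=\dim Y$. The set

$$W^\circ=\{(\varepsilon,v)\in\mathbb C\times V_{\mathbb C}:\varepsilon\ne0,\ y+\varepsilon v\in Y\}$$

is isomorphic to $(\mathbb C\setminus\{0\})\times Y$. Its Zariski closure $W$ is therefore irreducible of dimension $d+1$, and $W^\circ$ is dense in $W$ in the ordinary topology. By Step 1, $(0,v^0)\in W$. Let $K$ be a component of $\{v:(0,v)\in W\}$ that contains $v^0$. Then $\dim K=d$.

For $v\in K$ near $v^0$, choose $(\varepsilon_k,v^k)\in W^\circ$ tending to $(0,v)$, and put $x^k=y+\varepsilon_kv^k$. By invariance, $x^k+(t/\varepsilon_k)\nu(x^k)\in Y$ for each $t\in\mathbb C$. Step 2 now gives

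$$y+t(I-2\Pi)v\in Y.\tag{8}$$

A neighborhood of $v^0$ in $K$ is Zariski dense in $K$, so (8) holds for all $v\in K$. Since $I-2\Pi$ is invertible, $y+(I-2\Pi)K$ is an algebraic subset of $Y$ of dimension $d$. It therefore equals $Y$, and (8) says that $y$ is an apex. □

The *orbit* of a point of a trap is the set of all points obtained from it by finitely many of the maps $T_\alpha$, $\alpha\in S$, including the point itself.

PROPOSITION 4. *Let $R$ be the orbit of a point $z^0$ of a tame trap. Then the Zariski closure of $R$ is the complexification of a real affine subspace $E'\subset E$. Moreover, $\nu(z)\in E'-E'$ for all $z\in P\cap E'$.*

PROOF. Put $Y_0=\{z^0\}$, and let $Y_{m+1}$ be the Zariski closure of

$$\{z+\lambda\nu(z):z\in Y_m\cap U,\ \lambda\in\mathbb C\}.$$

These sets are irreducible and increasing, so they are eventually equal to an invariant set $Y$.

By induction, the set $R_m$ of points reached in exactly $m$ steps is a Zariski dense subset of $Y_m$. Indeed, suppose a polynomial $f$ vanishes on $R_{m+1}$. For each $z\in R_m$, the polynomial $\lambda\mapsto f(z+\lambda\nu(z))$ has infinitely many zeros, since $S$ is infinite. It thus vanishes identically, and by density the same is true for all $z\in Y_m\cap U$. Hence $Y$ is the Zariski closure of $R$.

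Let $H$ be the real affine hull, possibly empty, of those centers of bounded proper faces that are apexes of $Y$. If $Y$ contains an affine subspace $L$ and $y$ is an apex, then the lines joining $y$ to $L$ lie in $Y$ and are dense in $\operatorname{aff}(L\cup\{y\})$. Adding apexes one at a time, we obtain

$$\operatorname{aff}(H\cup L)\subset Y\qquad\text{for every nonempty real affine subspace } L\subset Y.\tag{9}$$

We claim that $\pi(z)\in H$ whenever $z\in R$ and $\nu(z)\ne0$. The face $G$ containing $\pi(z)$ is bounded, by Proposition 2(a) and tameness. So

$$Q=\bar G\cap\operatorname{aff}(H\cup\{\pi(z)\})$$

is a polytope containing $\pi(z)$. Let $s$ be an extreme point of $Q$, let $G'\subset\bar G$ be the face containing $s$, and let $y$ be the center of $G'$.

Apply (9) to the line through $z$ and $\pi(z)$. It shows that the segment from $z$ to $s$ lies in $Y$. By Proposition 3, $y\in H$, and hence $y\in Q$. Since $G'$ is relatively open, both points $s\pm t(s-y)$ lie in $Q$ for small $t>0$. This forces $s=y\in H$. All extreme points of $Q$ therefore lie in $H$, which proves the claim.

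It follows that $T_\alpha(z)\in\operatorname{aff}(H\cup\{z\})$ for all $z\in R$ and $\alpha\in S$. Hence $R$ lies in $E'=\operatorname{aff}(H\cup\{z^0\})$. By (9), $E'\subset Y$, so $Y=E'_{\mathbb C}$. The last assertion follows from the invariance of $Y$. □

## 5. Traps

We now show that only bounded polyhedra contain traps. In this section, *dense* means Zariski dense in $E$, or in the affine hull of the face under discussion. If a dense set is split into finitely many parts, one of the parts is dense.

We say that $P$ is *untied* if $z_i/z_j$ is constant on $P$ whenever $\rho_i$ and $\rho_j$ are identical on $P$. When $\rho_i\equiv\rho_j$, the ratio $z_i/z_j$ is preserved both by the maps $T_\alpha$ and by the flow (4). So $P$ is untied if it contains a dense orbit. It is also untied if it is bounded, since all trajectories (4) then converge to the center.

PROPOSITION 5. *Let $P$ be untied and let $G$ be a bounded proper face. Suppose that $X\subset P$ is dense, $\mu>0$ on $X$, and $\pi(X)\subset G$. Then $G$ is a facet and $\pi(X)$ is dense in $G$.*

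PROOF. The rational functions $\rho_i$, $i\in Z(G)$, all equal $-\mu$ on $X$, so they are identical. The coordinates $z_i$, $i\in Z(G)$, are therefore proportional on $E$, and $G$ is a facet.

Fix $i\in Z(G)$, and let $f$ be a polynomial that vanishes on $\pi(X)$. The rational function $f(z-\nu(z)/\rho_i(z))$ vanishes on $X$, and hence wherever it is defined. Letting $z\to y\in G$ and using Proposition 1, we get

$$f(y-\nu_G(y))=0\qquad\text{for all } y\in G.$$

Since $\nu_G$ is a Newton step, its derivative at the center of $G$ is $-I$. The map $y\mapsto y-\nu_G(y)$ has derivative $2I$ there, so its image contains an open subset of $\operatorname{aff}G$. Thus $f$ vanishes on $\operatorname{aff}G$. □

For a trap $\Lambda$ and a proper face $G$, put

$$\Lambda[G]=\{z\in\Lambda:\nu(z)\ne0,\ \pi(z)\in G\}.$$

PROPOSITION 6. *Let $P$ be untied, of dimension $d\ge1$, and let $\Lambda$ be a dense tame trap. Then $\Lambda[F]$ is dense for every facet $F$, and $P$ is bounded.*

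PROOF. The sets $\Lambda[G]$ with $G$ bounded cover all but at most one point of $\Lambda$. One of them, say $\Lambda[F]$, is dense, and $F$ is a facet by Proposition 5. We proceed by induction on $d$.

If $d=1$, then $F$ is an endpoint of $P$ and is a limit of points of $\Lambda$. By Proposition 1, the Newton step near $F$ is nonzero and points away from $F$. By Proposition 2(a), $P$ has a second endpoint, and infinitely many points of $\Lambda$ exit there. This proves both assertions.

Now let $d\ge2$. Let $F$ be any facet with $\Lambda[F]$ dense, and let $F'$ be a facet adjacent to $F$ along a face $G$ of dimension $d-2$. We show that $\Lambda[F']$ is dense.

The facet $F$ is bounded. By Propositions 2 and 5, $\bar\Lambda\cap F$ is a dense trap in $F$. Boundedness makes $F$ untied and this trap tame. By the induction hypothesis, the set $X$ of those $y\in\bar\Lambda\cap F$ with $\nu_F(y)\neq 0$ and $\pi_F(y)\in G$ is dense in $F$.

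Fix $i\in Z(F)$, and let $z\in\Lambda$ tend to $y\in X$. By Proposition 1, $\pi(z)\to\pi_F(y)\in G$, and eventually

$$\pi(z)_i=z_i\bigl(1+\rho_i(z)/\mu(z)\bigr)>0.$$

Near a point of $G$, the boundary of $P$ consists only of $F$, $G$, and $F'$. The $i$th coordinate vanishes on the first two, so eventually $\pi(z)\in F'$. Thus $X$ lies in the ordinary closure of $\Lambda[F']$.

Suppose that a nonzero polynomial on $E$ vanishes on $\Lambda[F']$, and take one of least degree. It vanishes on $X$, and hence on the hyperplane $\operatorname{aff}F=\{z\in E:z_i=0\}$. It is therefore divisible by $z_i$. The quotient also vanishes on $\Lambda[F']$, because $z_i>0$ there. This contradiction shows that $\Lambda[F']$ is dense.

The polyhedron $\bar P$ contains no line and has dimension at least 2, so any two facets are joined by a chain of adjacent facets. Hence $\Lambda[F]$ is dense for every facet $F$, and by tameness every facet is bounded. If $\bar P$ were unbounded, it would have an unbounded edge, and this edge would lie in the closure of a facet. So $P$ is bounded. □

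The next proposition is needed only for part (b) of the Theorem.

PROPOSITION 7. *Under the hypotheses of Proposition 6, if $S$ contains an interval $(a,1)$, then $\Lambda=P$.*

PROOF. Put $G_0=P$ and $X_0=\Lambda$. Given a dense set $X_j\subset G_j$ with $j<d$, discard the center of $G_j$ if it is present, and sort the remaining points by the face in which they exit. These faces are bounded, and one of the parts is dense. By Proposition 5, its exit points form a dense subset $X_{j+1}$ of a bounded facet $G_{j+1}$ of $G_j$. Tracing back from the vertex $G_d$, we find points $y^j\in G_j$ with

$$y^0\in\Lambda,\qquad y^{j+1}=\pi_{G_j}(y^j).$$

Fix $x\in P$ and write $Z_j=Z(G_j)$. We claim that for each $j$ there are points $z^k\in\Lambda$ and positive numbers $\varepsilon_k\to0$ such that

$$z^k\to y^j,\qquad z^k_i/\varepsilon_k\to x_i\quad(i\in Z_j).\tag{10}$$

For $j=0$ take $z^k=y^0$. Assume (10) for some $j<d$. Put $\lambda=1/\mu_{G_j}(y^j)$ and $\hat\varepsilon_k=(1+\lambda)\varepsilon_k$, and choose $l\in Z_{j+1}\setminus Z_j$. Since $\nu_l(z^k)\to-y^j_l/\lambda<0$, for large $k$ we can choose $\lambda_k$ so that

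$$\hat z^k=z^k+\lambda_k\nu(z^k)$$

has $l$th coordinate $\hat\varepsilon_kx_l$. Then $\lambda_k\to\lambda$ and $\hat z^k\to y^{j+1}$. Since $\rho_i(z^k)\to1$ for $i\in Z_j$, we have $\hat z_i^k/\hat\varepsilon_k\to x_i$ for all $i\in Z_j\cup\{l\}$.

Because $G_{j+1}$ is a facet of $G_j$, its affine hull is cut out of $E$ by the coordinates in $Z_j\cup\{l\}$. On $E$, every coordinate in $Z_{j+1}$ is therefore a linear combination of these. So $\hat z_i^k/\hat\varepsilon_k\to x_i>0$ for all $i\in Z_{j+1}$, and $\hat z^k\in P$ for large $k$. The step sizes given by (6) tend to 1, since $\mu(z^k)\to1/\lambda$. They eventually lie in $S$, and then $\hat z^k\in\Lambda$. This proves the claim.

Take $j=d$. The map $h\mapsto h_{Z_d}$ is injective on $V$, so (10) and Proposition 1 give $\nu(z^k)/\varepsilon_k\to x-y^d$. Hence

$$z^k+\nu(z^k)/\varepsilon_k\to x.$$

These points eventually lie in $P$. Since $\mu(z^k)\to0$, the step sizes in (6) again tend to 1, so the points eventually lie in $\Lambda$. As $\Lambda$ is closed in $P$, it contains $x$. □

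PROPOSITION 8. *If $P$ contains a trap $\Lambda$, then $P$ is bounded. If, in addition, $S$ contains an interval $(a,1)$, then $\Lambda$ contains the center of $P$.*

PROOF. We use induction on $\dim P$, the case of dimension zero being trivial. By Proposition 2(b) and the induction hypothesis, $\Lambda$ is tame.

Choose $z^0\in\Lambda$, take $E'$ from Proposition 4, and put $P'=P\cap E'$. For $z\in P'$ the minimizer $\nu(z)$ lies in $E'-E'$, so it is also the Newton step for $P'$. Hence $\Lambda\cap P'$ is a tame trap in $P'$. It contains an orbit that is dense in $E'$, so $P'$ is untied.

Either $P'=\{z^0\}$ or Proposition 6 applies to $P'$. In both cases $P'$ is bounded. Its center is a zero of $\nu$, so $P$ is bounded and has the same center. If $S$ contains an interval $(a,1)$, then $P'\subset\Lambda$, trivially in the first case and by Proposition 7 in the second. □

## 6. Convergence

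We return to iteration (1) and assume (A1) and (A2). The first bound below is due to Dikin (see [14]) and the second to Tseng and Luo [11]. We include the short proofs.

PROPOSITION 9. *There is a constant $C$ such that, for all $x>0$,*

$$\|r(x)\|\le C,\qquad \|D_x^2r(x)\|\le C\,c\cdot D_x^2r(x).$$

PROOF. By Cramer's rule and the Cauchy–Binet formula, $w(x)$ is a convex combination of the finitely many basic dual solutions. This gives the first bound.

Let the columns of $K$ be a basis of the null space of $A$, of dimension $p$. Then

$$D_x^2r(x)=K(K^TD_x^{-2}K)^{-1}K^Tc.$$

By Cauchy–Binet, the adjugate of $K^TD_x^{-2}K$ is $\sum_I\bigl(\prod_{i\in I}x_i^{-2}\bigr)v_Iv_I^T$. Here $I$ runs over the sets of $p-1$ rows of $K$, and $v_I$ is the vector of signed maximal minors of those rows. Thus

$$D_x^2r(x)=\sum_I\omega_I(x)\,(c\cdot h_I)\,h_I,$$

where $\omega_I(x)\ge0$ and the vectors $h_I=Kv_I$ do not depend on $x$. The second bound holds once $C\ge\|h_I\|/|c\cdot h_I|$ for all $I$ with $c\cdot h_I\ne0$. □

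The second bound gives $\|x^{k+1}-x^k\|\le C(c\cdot x^k-c\cdot x^{k+1})$. So, for any step sizes in $(0,1)$, the iterates converge to some $x^\infty\in\Omega$, and

$$\|x^k-x^\infty\|\le Cg_k,\qquad\text{where } g_k=c\cdot x^k-c\cdot x^\infty>0.\tag{11}$$

Write $u^k=D_{x^k}r(x^k)$ and $\gamma_k=\gamma(x^k)$. The vector $u^k$ is the projection of $D_{x^k}c$ onto the null space of $AD_{x^k}$. Hence

$$g_k-g_{k+1}=\alpha_k\|u^k\|^2/\gamma_k\ge\alpha_k\|u^k\|.\tag{12}$$

A step size very near 1 can make a component of $x^k$ much smaller than $g_k$. Assumption (A4) ensures that the iterates recover from this infinitely often.

PROPOSITION 10. *Let $\sigma_k=g_k/\min_ix_i^k$. Under* (A3) *and* (A4), *$\liminf_k\sigma_k<\infty$ almost surely.*

PROOF. For all $k$ beyond some random index $k_0$, every number $|1-x_i^\infty/x_i^k|$ is at most 1. For such $k$,

$$g_k=r(x^k)\cdot(x^k-x^\infty)=\sum_iu_i^k(1-x_i^\infty/x_i^k)\le\sqrt n\,\|u^k\|.$$

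By (12), this gives $g_{k+1}\le(1-\alpha_k/\sqrt n)g_k$ and $\alpha_k/\gamma_k\le n/g_k$. From (1),

$$\frac1{x_i^{k+1}}-\frac1{x_i^k}=\frac{\alpha_k}{\gamma_k}\cdot\frac{r_i(x^k)}{1-\alpha_ku_i^k/\gamma_k}\le\frac{nC}{g_k(1-\alpha_k)}.$$

Therefore, for $k\ge k_0$,

$$\sigma_{k+1}\le\theta_k\sigma_k+\beta_k,\qquad\text{where }\ \theta_k=1-\frac{\alpha_k}{\sqrt n},\quad\beta_k=\frac{nC}{1-\alpha_k}.$$

Define $\hat\sigma_0=0$ and $\hat\sigma_{k+1}=\theta_k\hat\sigma_k+\beta_k$. Then $\sigma_k\le\hat\sigma_k+\sigma_{k_0}$ for $k\ge k_0$. Reversing the order of $\alpha_0,\dots,\alpha_{k-1}$ shows that $\hat\sigma_k$ is distributed like the sum of the first $k$ terms of

$$\Sigma=\sum_{j\ge0}\beta_j\,\theta_0\cdots\theta_{j-1}.$$

This series converges almost surely. Indeed, $j^{-1}\log\beta_j\to0$ by (A4), while the products decay exponentially by the strong law of large numbers. By Fatou's lemma,

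$$\Pr(\liminf_k\hat\sigma_k>t)\le\liminf_k\Pr(\hat\sigma_k>t)\le\Pr(\Sigma>t),$$

and the right side tends to zero as $t\to\infty$. □

We now identify the polyhedron to which Proposition 8 will be applied. Call an index set $N$, with complement $B$, *admissible* if some $\bar r\in c+\operatorname{range}A^T$ has $\bar r_B=0$. Fix one such $\bar r$ for each admissible $N$, and put

$$L=\{h_N:Ah=0\},\qquad E=\{z\in L:\bar r_N\cdot z=1\},\qquad P=\{z\in E:z>0\}.$$

Put $z^k=x_N^k/(\bar r_N\cdot x_N^k)$ when the denominator is positive, and $z^k=0$ otherwise. For each fixed $N$, the vector $z^k$ depends only on $\alpha_0,\dots,\alpha_{k-1}$.

Almost surely $\sum_k\alpha_k=\infty$, and then $\liminf_k\|u^k\|=0$ by (12). Since $r(x^k)$ is bounded, it has a limit point that vanishes wherever $x^\infty$ is positive. So the set $N=\{i:x^\infty_i=0\}$ is admissible. For this $N$,

$$c\cdot x-c\cdot x^\infty=\bar r_N\cdot x_N\quad\text{and}\quad x_N\in L\qquad\text{for all }x\in\Omega.\tag{13}$$

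In particular $N\neq\emptyset$ and $z^k=x_N^k/g_k\in P$. By (11), $\|z^k\|\le C$.

PROPOSITION 11. *Let $N$ be the zero set of $x^\infty$, assumed admissible, and put $v^k=g_ku^k/\|u^k\|^2$. Suppose that $z^k\to z\in P$ along a subsequence.*

(a) *Along this subsequence, $v_N^k\to\mathbf 1-\rho(z)$ and $v_B^k\to0$.*

(b) *If also $\alpha_k\to\alpha\in(0,1)$ along it, then $\alpha<1+\mu(z)$ and $z^{k+1}\to T_\alpha(z)$.*

PROOF. Since $u^k$ is the projection described before (12), $v^k$ is the shortest vector of the form $g_kh/x^k$ with $Ah=0$ and $c\cdot h=1$. For every such $h$ we have $h_N\in E$, and the $N$-part of $g_kh/x^k$ is $h_N/z^k$.

Fix $h$ with $Ah=0$ and $h_N=z-\nu(z)$. Then $c\cdot h=1$. The $N$-part of $g_kh/x^k$ tends to $\mathbf 1-\rho(z)$, and its $B$-part tends to zero. Hence $\limsup\|v^k\|\le\|\mathbf 1-\rho(z)\|$.

On the other hand, every limit point $v$ of the subsequence $v^k$ satisfies $zv_N\in E$. The unique minimizer of $\|\eta/z\|$ over $\eta\in E$ is $z-\nu(z)$. This forces $v_N=\mathbf 1-\rho(z)$ and $v_B=0$, which proves (a).

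By (a), $m_k=\max_iv_i^k$ tends to $1+\mu(z)>0$. Iteration (1) reads

$$x^{k+1}=x^k(\mathbf 1-\alpha_kv^k/m_k),\qquad g_{k+1}=g_k(1-\alpha_k/m_k).$$

Thus

$$\frac{x_N^{k+1}}{g_k}\to z\Bigl(\mathbf 1-\alpha\,\frac{\mathbf 1-\rho(z)}{1+\mu(z)}\Bigr)\ge(1-\alpha)z>0,\qquad\frac{g_{k+1}}{g_k}\to1-\frac{\alpha}{1+\mu(z)}.$$

Since $\|x_N^{k+1}\|\le Cg_{k+1}$, the second limit is positive. Dividing the first limit by the second gives (5). □

PROOF OF THE THEOREM. Fix an admissible $N$, an open box $O\subset\mathbb R^N$ with rational corners, and an open interval $J$ with rational endpoints that meets $S$. Given the past, the event $\alpha_k\in J$ has a fixed positive probability. By the conditional Borel–Cantelli lemma [3], the following holds almost surely: if $z^k\in O$ infinitely often, then $(z^k,\alpha_k)\in O\times J$ infinitely often.

There are only countably many triples $(N,O,J)$. We may therefore fix an outcome for which this statement holds for all of them, $\sum_k\alpha_k=\infty$, and $\liminf_k\sigma_k<\infty$.

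Let $N$ now be the zero set of $x^\infty$, and let $\Lambda$ be the set of limit points of $z^k$ that lie in $P$. It is bounded and closed in $P$. It is nonempty because $\min_iz_i^k\ge1/\sigma_k$. For every $z\in\Lambda$ and $\alpha\in S$, our choice of outcome provides a subsequence along which $(z^k,\alpha_k)\to(z,\alpha)$. Proposition 11 gives $\alpha<1+\mu(z)$ and $T_\alpha(z)\in\Lambda$. Letting $\alpha\to1$ gives $\mu(z)\ge0$. Thus $\Lambda$ is a trap, and $P$ is bounded by Proposition 8.

Take $x\in\Omega$ with $x_N\ne0$, and put $t=\bar r_N\cdot x_N$. If $t\le0$, then for any $z\in P$ the vector $x_N-tz$ is a nonzero nonnegative element of $E-E$. This is impossible because $P$ is bounded. By (13), the optimal face is therefore exactly $\{x\in\Omega:x_N=0\}$. Since $x_B^\infty>0$, the point $x^\infty$ lies in its relative interior. This proves (a).

If $S$ contains an interval $(a,1)$, then by Proposition 8 a subsequence of $z^k$ converges to the center $z^*$ of $P$. There $\rho(z^*)=0$. Since $u^k/g_k=v^k/\|v^k\|^2$, Proposition 11(a) shows that $r(x^k)=u^k/x^k$ converges along this subsequence to the vector $r^*$ given by

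$$r_B^*=0,\qquad r_i^*=\frac1{|N|\,z_i^*}\quad(i\in N).$$

The dual optimal slack vectors are the vectors $r\in c+\operatorname{range}A^T$ with $r\ge0$ and $r_B=0$, so $r^*$ is one of them. For any such $r$, the vector $r_N-r_N^*$ is orthogonal to $L$, and in particular to $z^*$. That is,

$$\sum_{i\in N}(r_i-r_i^*)/r_i^*=0.$$

By concavity, $r^*$ maximizes $\sum_{i\in N}\log r_i$ over the dual optimal face, so it corresponds to the analytic center of that face. This proves (b). □

## 7. Stopping Rules

Put $\delta(x)=-\min_ir_i(x)$. The rule of [15] stops the algorithm as soon as

$$\gamma(x^k)+M\delta(x^k)\le\varepsilon/n.\tag{14}$$

If $M$ bounds the average of the components of every feasible point, then (14) certifies that $x^k$ is $\varepsilon$-optimal [15, Proposition 6]. The test needs to succeed only once, so convergence of a subsequence of the reduced costs is enough.

PROPOSITION 12. *Assume* (A1)–(A4), *and suppose that $S$ contains an interval $(a,1)$. Almost surely, for every $\varepsilon>0$ and $M\ge0$, inequality* (14) *holds for some $k$.*

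PROOF. Along the subsequence in part (b) of the Theorem, $r(x^k)$ tends to a nonnegative vector complementary to $x^\infty$. Along it, therefore, $\gamma(x^k)\to0$ and $\limsup\delta(x^k)\le0$. □

## 8. Deterministic Step Sizes

The exceptional null set in the Theorem may depend on the problem and on the starting point. For rational data, however, a single sequence of step sizes serves all problems, and it can be made to tend to 1.

PROPOSITION 13. *For every $a<1$ there is a computable sequence of rational numbers $\alpha_k\in(a,1)$, with $\alpha_k\to1$, that has the following property. For all rational $(A,b,c,x^0)$ satisfying* (A1) *and* (A2), *the iterates* (1) *converge to an optimal solution.*

PROOF. Enumerate these instances. For $m\ge1$ let $S_m=\{1-2^{-j}:j\ge m\}$. Giving $1-2^{-j}$ the probability $2^{m-j-1}$ defines a distribution on $S_m$ that satisfies (A3) and (A4). By the Theorem, from any strictly positive feasible point of any instance, some nonempty finite string of step sizes from $S_m$ brings the objective within $1/m$ of its minimum. For a rational point, such a string can be found by exhaustive search in exact arithmetic, since the minimum is computable.

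Choose $m_0\geq 1$ with $1-2^{-m_0}>a$, and build the sequence in stages $m=m_0,m_0+1,\dots$. At stage $m$, treat the first $m$ instances in turn. For each one, run (1) with the step sizes chosen so far, and append a string from $S_m$ that brings its objective within $1/m$ of the minimum.

Each stage is finite, so $\alpha_k\to1$. Later steps never increase the objective, so on every instance $c\cdot x^k$ tends to the optimal value. By (11) the iterates converge, and their limit is optimal. □

These results are qualitative. The proof may rely on rare strings of step sizes, and it does not estimate how long the algorithm waits for them near a degenerate face.
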